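# Detecting Where Effects Occur Without Guessing the Power of the Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-randomized experiment can be searched for effects by testing down its administrative tree. Bowers, Kim and Chen (2026) prove strong control of the family-wise error rate (FWER) for such a search under two further assumptions: the power of each test is bounded in advance, and each test stays valid given that it is reached. We show that the second assumption fails for pooled randomization tests, and that the FWER of their schedules can then approach one. We then remove both assumptions. A load measured by re-randomizing one node at a time gives strong control in finite samples, on any tree, with pruning and with ordinary randomization $p$-values. For Gaussian sums on trees of bounded branching, the resulting level is asymptotically at least the Bonferroni level of an analyst who knows where the effects lie. In a multisite Gaussian model we find the exact boundary for locating effects. The procedure attains it, while monotone procedures, including Hommel's and the inheritance procedure, can need an arbitrarily larger sample.

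## 1 What should a top-down search pay for multiplicity?

Suppose a trial randomizes students within 45 blocks, nine at each of five colleges, and the program works at only one college. An analyst rejects the overall null, rejects at that college, and stops at the other four. Thirteen hypotheses remain in play: four colleges and nine blocks. Yet the usual corrections start each block at level $\alpha/45$. May the analyst use something close to $\alpha/13$?

Bowers, Kim and Chen (2026), henceforth BKC, divide $\alpha$ by an *error load*, the number of nodes the search is expected to reach at a planning effect size. Their main theorems give strong FWER control if the planned powers are not too small and the tests are valid conditionally on being reached. Their August 2026 correction withdraws the version that prunes unreached branches. It also leaves open whether randomization tests have the required conditional validity, since a parent's statistic contains its children's data.

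We replace the planned load by a measured one. For each node we redraw its treatment assignments, hold everything else fixed, and compute the chance that the search would reach and reject it. The testing levels rise for as long as these chances, suitably totaled, stay below $\alpha$.

This paper makes three contributions.

1. We answer the open question in the negative (Proposition 1).
2. We prove strong control with neither conditional validity nor a power assumption (Theorem 1). A variant retains every rejection of the inheritance procedure (Corollary 1).
3. We show that the procedure pays asymptotically only for the part of the tree adjoining the effects (Theorem 2), and that it attains an optimal boundary that no monotone procedure reaches (Theorem 3).

Two lines of work come closest. The first passes shares of $\alpha$ down the tree (Meinshausen 2008; Goeman and Solari 2010; Goeman and Finos 2012). It allows arbitrary dependence, but a branch where testing stops keeps its share. The second screens hypotheses and corrects only for the survivors. It requires $p$-values that are valid given the screen (Heller et al. 2018; Yu and Guo 2026), or it hides part of each $p$-value from the screen (Duan, Ramdas and Wasserman 2020). We use the pooled tests unchanged and exploit the independence of the blocks. The data-chosen cutoffs of Wang et al. (2022) and the conditional calibration of Fithian and Lei (2022) are forerunners of our construction; Remark 1 gives details.

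Section 2 states the conditions and the counterexample. Section 3 develops the procedure, and Section 4 its power. The proofs are in the appendices.

## 2 Randomization Tests on a Tree of Blocks

### 2.1 Conditions

The $n$ blocks are the leaves of a rooted tree with $L$ levels. Each internal node has at least two children. We identify a node $v$ with its set of blocks, and $H_v$ says that treatment affects no unit in them. A *boundary null* is a null node with a non-null parent. Write $B$ for the set of boundary nulls, and fix $\alpha\in(0,1)$.

**Condition 1 (Stopping rule).** A node other than the root can be rejected only if its parent is rejected.

If the root is non-null, any false rejection therefore entails the rejection of a member of $B$.

**Condition 2 (Independent blocks).** The block data $(Y_i,Z_i)$ are independent across blocks $i$. If block $i$ is null, the law of $Z_i$ given $Y_i$ is known.

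In an experiment, $Y_i$ holds the observed outcomes and $Z_i$ the assignments. Condition 2 follows from independent randomization without interference between blocks. It also covers Gaussian models, with $Y_i$ empty and $Z_i$ a block's $z$-statistic.

Let $D$ be the data. To *redraw* $v$ is to replace $Z_i$, for all $i\in v$, by fresh draws from their null laws. Call the result $D^{(v)}$, and write $\mathbb P^*$ for probability over the redraw. Each node has a real statistic $S_v$, computed from its own blocks, and the randomization $p$-value

$$p_v=\mathbb P^*\{S_v(D^{(v)})\ge S_v(D)\}.$$

**Condition 3 (Monotone pooling).** The statistic of each internal node is a nondecreasing function of its children's statistics. The function may depend on the outcomes $Y_i$ in that node.

One-sided stratified rank sums satisfy Condition 3. So do sums of block chi-squares, and the Fisher, Stouffer and Tippett combinations of any block $p$-values, including two-sided ones. Theorem 1(b) dispenses with this condition.

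### 2.2 The error load and conditional validity

Let $\theta_u$ be the probability of rejecting $u$ given that the search reaches it. BKC take numbers $\hat\theta_u$ with $\hat\theta_u\ge\theta_u$ at non-null nodes and define

$$G_\ell=\sum_{v\text{ at level }\ell}\ \prod_{u\text{ an ancestor of }v}\hat\theta_u .$$

They test level $\ell$ at $\alpha_\ell=\min\{\alpha,w_\ell\alpha/G_\ell\}$, where $\sum_{\ell\ge2}w_\ell\le1$ in general and $w_\ell=1$ is allowed on regular trees. If $\sum_{\ell\ge2}G_\ell\le1$, they use $\alpha$ throughout. Their proofs assume *conditional validity*: $\theta_v\le\alpha_\ell$ at each null node $v$ of level $\ell$.

**Proposition 1 (Conditional validity can fail badly).** *There are block-randomized experiments, analyzed by exact stratified Wilcoxon tests and with $\hat\theta_u=\theta_u$ at every non-null internal node, in which the following occur.*

*(a) The total load is $0.93$, yet testing at $\alpha=0.05$ has FWER $1-0.95^4\approx0.185$.*

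*(b) For any fixed $\alpha$, along a sequence of regular three-level trees, the adjusted schedule has FWER tending to one, with $w_\ell=1$ or $w_\ell=1/2$. The same happens if $G_3$ is replaced by the number of blocks actually reached.*

*Both statements hold for one-sided and for two-sided tests.*

In these examples a null block opens the gates above it by the same accident that makes it look significant. Thus neither knowing the true powers nor counting the tests performed is enough.

## 3 Strong control of the FWER

### 3.1 The measured load

Before seeing the data, choose a *ladder* of schedules

$$0<\alpha_v(1)\le\dots\le\alpha_v(T)\le\alpha ,$$

with level $\alpha$ at the root at every stage. Let $R_t$ be the set rejected by the ordinary top-down search at stage $t$. That is, $v\in R_t$ when $p_u\le\alpha_u(t)$ for $u=v$ and for all its ancestors $u$. Let $R_0$ contain only the root if its $p$-value is at most $\alpha$, and nothing otherwise. For a non-root node put

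$$q_v(t)=\mathbb P^*\{v\in R_t(D^{(v)})\}\le\alpha_v(t),\qquad h(q)=-\log(1-q).$$

For small $q$, $h(q)$ is nearly $q$. An *antichain* is a set of nodes none of which is an ancestor of another. The set $B$ is one.

**Definition 1 (Measured load).** The load at stage $t$ is

$$\Lambda_t=\max_A\sum_{v\in A}h(q_v(t)),$$

where $A$ ranges over antichains of non-root nodes outside $R_{t-1}$. Given a threshold $\beta\in(0,\alpha]$, by default $\alpha$, let $\hat t$ be the largest $t\ge0$ such that $\Lambda_1,\dots,\Lambda_t\le\beta$. The *measured-load procedure* rejects $R_{\hat t}$.

**Theorem 1 (Strong control from randomization alone).** *Assume Condition 2. For every tree, ladder and configuration of effects, each procedure below obeys the stopping rule and has FWER at most $\alpha$. If the root is non-null, its FWER is at most $\beta$.*

*(a) Under Condition 3, the measured-load procedure.*

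*(b) For arbitrary statistics, the following variant. For each non-root $v$, run the measured-load procedure on one independent redraw $D^{(v)}$. Let $t_v$ be its final stage, or $0$ if that run rejects $v$. Reject the root if its $p$-value is at most $\alpha$. Reject $v$ if its parent is rejected and $v\in R_{t_v}(D)$.*

Under Condition 3, reaching $v$ and rejecting $v$ are nested events in the redrawn statistic. So $q_v(t)$ is the *minimum* of the test's size and the chance of reaching $v$, where BKC use a product. A branch far from opening contributes almost nothing below its first node, and this is how pruning enters. A branch that one extreme block could open is still charged.

The load is easy to compute for sums. If node $u$ rejects when $S_u\ge c_u$, let $d_v$ be the largest value of $c_u-S_u$ over $v$ and its ancestors. Then

$$q_v(t)=\mathbb P^*\{S_v(D^{(v)})\ge S_v+d_v\}.$$

Working upward, set

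$$M_v=\max\Big\{h(q_v(t))\mathbf 1\{v\notin R_{t-1}\},\ \sum_{c\text{ child of }v}M_c\Big\}.$$

Then $\Lambda_t$ is the sum of $M_c$ over the root's children. Given the null distributions, each stage takes two passes through the tree.

The *flat ladder* tests every non-root node at $\tau_t$, where

$$h(\tau_t)=\frac{\beta}{n+1-t},\qquad t=1,\dots,n. \tag{1}$$

Its first stage always passes, because an antichain has at most $n$ members. On a two-level tree with one overwhelming effect and continuous null $p$-values, it has FWER $1-e^{-\beta}$. At $\beta=0.05$ this is $0.0488$, so the bound in Theorem 1(a) is nearly attained.

The procedure can also be added to the inheritance procedure of Goeman and Finos (2012) at no cost in level. In that procedure the root holds $\alpha$. A node is *exhausted* once it and all its descendants are rejected. Each rejected node divides what it holds among its non-exhausted children, in proportion to fixed positive weights $\lambda_c$. A node is rejected when its $p$-value is at most what it holds, and these steps repeat until nothing changes. Let $\omega$ be the largest value of $\lambda_c/(\lambda_c+\lambda_{c'})$ over distinct siblings $c,c'$.

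**Corollary 1 (A uniform improvement of inheritance).** *Assume Conditions 2 and 3. Reject every node rejected by the inheritance procedure at level $\alpha$ or by the measured-load procedure with $\beta=\omega(1-\omega)\alpha^2$. The FWER of this union is at most $\alpha$.*

### 3.2 An example

Return to the five colleges, with standard normal null statistics, one-sided tests of sums, and $\alpha=\beta=0.05$. Suppose the blocks of the first college have

$$z=4.0,\ 3.6,\ 3.2,\ 3.0,\ 2.8,\ 2.7,\ 2.6,\ 1.0,\ 0,$$

and, to keep the arithmetic visible, the other 36 blocks have $z=0$.

On the flat ladder each quiet college contributes $h(\tau_t)$. Its blocks add nothing, since one of them would need a statistic above 7 to open the gate. Each unrejected block of the first college also contributes $h(\tau_t)$. The ladder therefore climbs to $h(\tau_t)=0.05/13$, by which point six blocks are rejected. It then rejects a seventh and stops at $0.05/6$. On the same data, equal-weight inheritance rejects four blocks and Hommel's procedure rejects three.

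## 4 What the measured load gains

### 4.1 Paying only for the neighborhood of the effects

Let $s\ge1$ be the number of non-null blocks, $s_t$ the number of those outside $R_t$, and $b=|B|\ge1$. An analyst who knew the configuration could apply Holm's rule to the boundary nulls and the non-null blocks, with multiplicity $b+s_{t-1}$ at stage $t$. If no node has more than $k$ children, then $b\le s(k-1)(L-1)$, which can be far smaller than $n$. Write $\bar\Phi$ for the standard normal upper tail.

**Theorem 2 (Matching the informed analyst).** *Assume Condition 2 and use the flat ladder with $\beta=\alpha\le1/2$. Fix a stage $t^*$ whose level $\tau=\tau_{t^*}$ satisfies $b\,h(\tau)\le\alpha$. Define $\gamma$ so that $\gamma b\tau$ is the expected number of null nodes in $R_{t^*}\setminus B$.*

*(a) For any $\delta\in(0,1)$, with probability at least $1-\gamma/\delta$,*

$$\Lambda_t\le(b+s_{t-1})\,h(\tau_t)+\delta\alpha\qquad\text{for all }t\le t^*.$$

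*(b) Suppose the statistics are sums of block statistics whose null laws are centered Gaussian. Suppose each node has at most $k$ children, and each child has at most a fraction $\rho^2<1$ of its parent's null variance. Put*

$$z=\bar\Phi^{-1}(\tau),\qquad \kappa=\frac{1-\rho}{1+\rho},\qquad y=ke^{-\kappa z^2/2}.$$

*If $y<1$, then $\gamma\le y/(1-y)$.*

*(c) In the setting of (b), let $b+s\to\infty$ with $k$ and $\rho$ fixed. With probability tending to one,*

$$\tau_{\hat t}\ge(1-o(1))\,\frac{\alpha}{b+s},$$

*uniformly in $n$, the depth of the tree and the sizes of the effects.*

### 4.2 The exact boundary for locating effects

Consider $m$ sites with $k\ge2$ blocks each, where $k$ is fixed and $m\to\infty$. Block statistics are independent, $X_i\sim N(\mu_i,1)$. Each site is independently *active* with probability $m^{\sigma-1}$, where $0<\sigma<1$. Each block of an active site is independently affected with probability $1/2$. Affected blocks have mean $\mu=\sqrt{2r\log m}$, with $r>0$, and all others have mean zero.

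For $1\le j\le k$, let $\pi_j$ be the probability of rejecting an affected block, given that its site has exactly $j$ affected blocks. We average over sites, over patterns of $j$ blocks, and over the blocks in the pattern.

We apply Theorem 1(a) with $S_i=-\log\bar\Phi(X_i)$, sums at the sites, and the maximum of the site sums at the root. Sites are tested at $\eta=1/(m\log m)$ at every stage, and blocks follow (1). None of this uses $r$, $\sigma$ or $j$.

Call a procedure *monotone* if raising any $X_i$ never removes a rejection.

**Theorem 3 (Optimality and separation).** *Fix $\beta\in(0,\alpha]$.*

*(a) If $r>\max\{\sigma,1/j\}$, the measured-load procedure has $\pi_j\to1$.*

*(b) If $r<\max\{\sigma,1/j\}$, every procedure with FWER at most $\alpha$ at all configurations with means in $\{0,\mu\}$ has $\limsup\pi_j\le\alpha$. This holds even if the procedure knows $r$ and $\sigma$.*

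*(c) If the procedure in (b) is also monotone, then $\limsup\pi_j\le\alpha$ for every $r<1$.*

Part (c) covers Hommel's procedure and all closed tests with monotone local tests. With monotone node statistics it also covers Meinshausen's procedure, inheritance, and every valid schedule fixed in advance, including those of BKC. Since $\mu^2$ is proportional to block size, these methods need blocks larger by a factor of at least $\min\{1/\sigma,j\}$, which can be arbitrarily large. The union in Corollary 1 attains the optimal boundary while never rejecting less than inheritance.

Conditional $p$-values in the manner of Heller et al. (2018) also fall short when used with these gates. Let $x$ be the product of a site's block $p$-values. The site opens when $x\le c$, where $c=m^{-1+o(1)}$. A block's $p$-value, conditional on this event and on the other blocks, is at least $x/c$. For $1/j<r<(1+\sigma)/j$, this ratio is $m^{1-jr+o_P(1)}$, while at least $m^{\sigma-o_P(1)}$ sites open. A Bonferroni correction over the opened blocks then has $\pi_j\to0$. This comparison does not cover gates retuned to $\sigma$.

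## 5 Limitations

**Two-sided sums.** The absolute value of a pooled sum violates Condition 3. One can use Theorem 1(b), or run two one-sided searches at $\alpha/2$. We have not proved that version (a) is valid for this statistic.

**Finite-sample power.** The measured-load procedure alone does not contain the rejections of Hommel's procedure or of a BKC schedule on every data set. Theorem 2 concerns the level reached, and an affected block is found only if its ancestors also reject. The small threshold in Corollary 1 makes its gain mainly asymptotic. We report no simulations.

**Scope.** Theorem 3 gives a first-order boundary for three-level trees. Our guarantees assume exact null distributions, sharp nulls and independent blocks.

## 6 Discussion

An analyst who wants strong control in a top-down search need not defend a planning effect size or assume that reached tests remain valid. The randomization that justifies each $p$-value also measures the risk of a false rejection at each node. Raising the levels until that risk totals $\alpha$ is valid on any tree. When effects cluster, it lets the search concentrate its error budget where the effects are.

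## Appendix A. Failure of conditional validity

**Proof of Proposition 1.** Each block has $N$ units, of which one is treated at random. In a null block, one fixed unit has outcome 1 and the others have outcome 0. In a non-null block, a unit has outcome 1 exactly when treated. Let $S_i$ be the treated unit's outcome. It is Bernoulli$(1/N)$ in a null block and equals 1 in a non-null block.

Every block shows exactly one outcome equal to 1. Hence the reference law of $S_v=\sum_{i\in v}S_i$ is Binomial$(|v|,1/N)$. The stratified Wilcoxon statistic with midranks is an increasing affine function of $S_v$. When $|v|/N<1/2$, the two-sided $p$-value based on $\big|S_v-|v|/N\big|$ equals the upper-tail one.

(a) Put five blocks under the root, one of them non-null, with $N=20$. The root's $p$-value is $0.226$ when its sum is 1, and at most $0.0226$ otherwise. So the root rejects exactly when some null block has $S_i=1$. That block has $p$-value $0.05$ and is rejected too. The root's power and the FWER both equal $1-0.95^4$, and $G_2=5(1-0.95^4)<0.93$.

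(b) For an integer $a\ge2/\alpha$, take $k=a^3$ sites of $k$ blocks each, with $N=a^5$ and one non-null block per site.

The root's sum is at least $k$ and its reference mean is $a$. By Markov's inequality its $p$-value is at most $a^{-2}\le\alpha$, one-sided or two-sided. Thus $G_2=k$, and $\alpha_2\in\{\alpha/k,\alpha/(2k)\}$.

A site with sum 1 has $p$-value at least $k/(2N)>\alpha_2$. A site with sum at least 2 has $p$-value at most $k^2/(2N^2)=a^{-4}/2\le\alpha_2$. So a site opens exactly when one of its null blocks has $S_i=1$, which has probability at most $a^{-2}$. It follows that $G_3\le a^4$ and $\alpha_3\ge\alpha/(2a^4)\ge1/N$. Every null block with $S_i=1$ is rejected, and

$$\mathrm{FWER}=1-(1-a^{-5})^{a^3(a^3-1)}\to1 .$$

Finally, the expected number of open sites is at most $a$. With probability tending to one, that number lies between 1 and $\alpha a^2/2$. At most $\alpha N/2$ blocks are then reached, and the level based on this count is again at least $1/N$. ∎

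## Appendix B. Strong FWER control

**Intuition.** Extreme null data can only increase the load charged to the boundary nulls. The search therefore continues only when those data are moderate, and this selection works against false rejections.

Call a Borel subset of $\mathbb R^d$ *increasing* if it is closed under raising coordinates, and *decreasing* if it is closed under lowering them.

**Lemma 1 (Hazard bound).** *Let $x=(x_v)_{v\in B}$ have independent real coordinates. For each $v$, let*

$$\varnothing=E_v(0)\subseteq E_v(1)\subseteq\dots\subseteq E_v(T)$$

*be increasing sets. Let $q_v(t)<1$ be the probability of the section of $E_v(t)$ at $x_{-v}$, and put $K_t=\sum_vh(q_v(t))$. Let $t^\circ$ be the first $t$ with $x\in\bigcup_vE_v(t)$, or $\infty$ if there is none. Then*

$$\mathbb P(t^\circ\le T,\ K_{t^\circ}\le\beta)\le\beta .$$

**Proof.**

*Step 1: Continuation is a decreasing event.* Each $q_v(t)$ is nondecreasing in $x$ and in $t$, and so is $K_t$. Hence

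$$A_t=\{K_t\le\beta\}\setminus\bigcup_vE_v(t-1)$$

is decreasing. The event in the lemma is $\bigcup_{t,v}\big(A_t\cap E_v(t)\big)$.

*Step 2: Bound one node at one stage.* Fix $v$, $t$ and $x_{-v}$. Write $q=q_v(t)$, $q'=q_v(t-1)$ and $a=\mathbb P(A_t\mid x_{-v})$. Since $A_t$ misses $E_v(t-1)$, we have $a\le1-q'$.

The section of $A_t$ is a lower half-line and that of $E_v(t)$ is an upper half-line, either possibly empty or all of $\mathbb R$. Two such sets are disjoint or cover the line. Therefore

$$\mathbb P(A_t\cap E_v(t)\mid x_{-v})=(a+q-1)_+\le a\Big(1-\frac{1-q}{1-q'}\Big)\le a\,\{h(q)-h(q')\}.$$

The first inequality uses $a\le1-q'$, and the second uses $1-u\le-\log u$.

*Step 3: Sum.* Both $q$ and $q'$ are functions of $x_{-v}$. Taking expectations and summing over $v$ and $t$ bounds the probability in the lemma by

$$\mathbb E\sum_{t=1}^T\mathbf 1_{A_t}(K_t-K_{t-1})\le\mathbb E\sum_{t=1}^T\mathbf 1\{K_t\le\beta\}(K_t-K_{t-1}).$$

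The stages with $K_t\le\beta$ form an initial segment, and $K_0=0$. The last sum telescopes to at most $\beta$. ∎

**Proof of Theorem 1.** Both procedures obey the stopping rule by construction. If the root is null, any rejection requires its valid $p$-value to be at most $\alpha$. Assume from now on that the root is non-null.

(a) Condition on all outcomes $Y_i$ and on $Z_i$ for the non-null blocks. This fixes every reference law and every pooling function. The boundary nulls partition the null blocks. So the statistics $x=(S_v)_{v\in B}$ are independent, and each has its reference law.

Every child of a non-null node is either non-null or in $B$. By Condition 3 and induction from the leaves, the statistic of each non-null node is a nondecreasing function of $x$. Its $p$-value is then a nonincreasing function of $x$. For $v\in B$, the event $E_v(t)=\{v\in R_t\}$ is therefore an increasing set in $x$, and it grows with $t$. Redrawing $v$ replaces $x_v$ by an independent copy, so the $q_v(t)$ of Section 3 are those of Lemma 1.

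If $R_{\hat t}$ contains a null, then $t^\circ\le\hat t$. At that stage $B$ is an antichain of non-root nodes outside $R_{t^\circ-1}$. Hence $K_{t^\circ}\le\Lambda_{t^\circ}\le\beta$. Lemma 1 bounds the conditional probability of this event by $\beta$. Averaging over the conditioning proves (a).

(b) Fix $v\in B$, and condition on the outcomes and on the assignments outside $v$. Then $D$ and $D^{(v)}$ are independent and identically distributed, and every $q_v(t)$ is fixed. With $q_v(0)=0$,

$$\mathbb P\{v\in R_{t_v}(D)\}=\mathbb E\,q_v(t_v)=\mathbb E\big[q_v(\hat t)\,\mathbf 1\{v\notin R_{\hat t}\}\big],$$

where the last expression is evaluated on $D$. When $\hat t\ge1$, the set $B\setminus R_{\hat t}$ is an antichain of non-root nodes outside $R_{\hat t-1}$. Since $q\le h(q)$,

$$\sum_{v\in B\setminus R_{\hat t}}q_v(\hat t)\le\Lambda_{\hat t}\le\beta .$$

When $\hat t=0$ the sum is zero. A union bound over $B$ finishes the proof. ∎

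**Proof of Corollary 1.** If the root is null, an error by either procedure requires the root's $p$-value to be at most $\alpha$. If $B=\{v\}$, an error by either requires $p_v\le\alpha$. If the root is non-null and $B$ is empty, no error is possible. So suppose $|B|\ge2$.

For $v\in B$, let $a_v$ be what $v$ would hold if exactly the non-null nodes were rejected. Before the first error, every exhausted node would also be exhausted in that state. So $v$ holds at most $a_v$, and inheritance errs only if $p_v\le a_v$ for some $v\in B$. These $p$-values are independent and valid. The error probability of inheritance is thus at most $1-\prod_v(1-a_v)$.

In that state, the lowest common ancestor of $B$ holds all of $\alpha$. It divides this among at least two children in fractions $g_c\le\omega$. The $a_v$ at or below child $c$ sum to $\alpha g_c$. Since $\omega\ge1/2$, the vector $(g_c)$ is majorized by $(\omega,1-\omega,0,\dots,0)$. Concavity of $g\mapsto\log(1-\alpha g)$ gives

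$$\prod_v(1-a_v)\ge\prod_c(1-\alpha g_c)\ge(1-\alpha\omega)\{1-\alpha(1-\omega)\}=1-\alpha+\beta .$$

Inheritance therefore errs with probability at most $\alpha-\beta$. By Theorem 1(a), the measured-load procedure errs with probability at most $\beta$. ∎

**Remark 1 (Relationship to prior work).** The reduction to maximal null nodes appears in Meinshausen (2008) and in BKC. Removing rejected hypotheses from the count is the idea of Holm (1979). Wang et al. (2022) choose a Bonferroni cutoff from the number of hypotheses that pass a filter. Their proof uses a conditional validity property of partial conjunction $p$-values, whose analogue here fails by Proposition 1. Budgeting each hypothesis's error conditionally on the remaining data is the principle of Fithian and Lei (2022), and Theorem 1(b) is a resampling form of it. To our knowledge, Lemma 1 and its use to calibrate a pooled tree search are new.

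## Appendix C. The level attained

**Proof of Theorem 2.** (a) Let $\Delta$ be the sum of $h(q_v(t^*))$ over null nodes outside $B$. Fix $t\le t^*$ and an antichain of non-root nodes outside $R_{t-1}$. Its members are of three kinds.

- Its non-null members contain distinct non-null blocks. By the stopping rule these blocks lie outside $R_{t-1}$, so there are at most $s_{t-1}$ such members.
- At most $b$ members are boundary nulls.
- The remaining members contribute at most $\Delta$ in total.

Each member contributes at most $h(\tau_t)$. Hence $\Lambda_t\le(b+s_{t-1})h(\tau_t)+\Delta$.

For a null node, $\mathbb E\,q_v(t^*)=\mathbb P(v\in R_{t^*})$. Convexity gives $h(q)\le q\,h(\tau)/\tau$ on $[0,\tau]$. Thus $\mathbb E\Delta\le\gamma b\,h(\tau)\le\gamma\alpha$, and Markov's inequality proves (a).

(b) At most $bk^d$ nodes lie $d\ge1$ levels below a boundary null. Rejecting one requires the standardized statistics $W_0,\dots,W_d$ on the path from that boundary null all to be at least $z$. They are jointly Gaussian with $\operatorname{Corr}(W_i,W_{i'})\le\rho^{|i-i'|}$.

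Take weights $u_0=u_d=1$ and $u_i=1-\rho$ for $0<i<d$. Their total is $U=(1+\rho)(1+d\kappa)$. Summing geometric series gives $\sum_{i'}\rho^{|i-i'|}u_{i'}=1+\rho$ for every $i$. So $\sum_iu_iW_i$ has variance at most $(1+\rho)U$, and

$$\mathbb P(\min_iW_i\ge z)\le\bar\Phi\big(z\sqrt{1+d\kappa}\big)\le\tau e^{-d\kappa z^2/2}.$$

The last step holds because $\bar\Phi(x)e^{x^2/2}$ is decreasing. Summing over $d$ gives $\gamma\le\sum_{d\ge1}y^d$.

(c) Fix $\delta\in(0,1)$ and let $N=\lceil(b+s)/(1-\delta)\rceil$. If $N\ge n$, the first stage already has $h(\tau_1)\ge\alpha/N$. Otherwise choose $t^*$ with $h(\tau_{t^*})=\alpha/N$. As $b+s\to\infty$, part (b) gives $\gamma\to0$ uniformly. By (a), all stages through $t^*$ pass with probability tending to one. Now let $\delta$ decrease slowly to zero. ∎

## Appendix D. The boundary for locating effects

**Intuition.** No valid procedure can reliably identify a signal that could be planted among many nulls without visibly changing the data. The next lemma is the standard mixture argument for this fact; see Ingster (1997) and, for multiple testing, Abraham, Castillo and Roquain (2024).

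**Lemma 2.** *Let $W_1,\dots,W_N$ be independent standard normals under $P_0$. Let $P_g$ have density $L_g=e^{\nu W_g-\nu^2/2}$ with respect to $P_0$, where $0<\nu^2\le2(1-c)\log N$ and $0<c<1$. For any events $E_g$,*

$$\frac1N\sum_gP_g(E_g)\le P_0\Big(\bigcup_gE_g\Big)+N^{-c/4}+2\bar\Phi\Big(c\sqrt{(\log N)/8}\Big).$$

**Proof.** Take $\nu>0$ by symmetry, and let $\bar L$ be the average of the $L_g$. The left side is at most $P_0(\bigcup_gE_g)+E_0|\bar L-1|$.

Put $C=N^{1-c/2}$. The average of the variables $L_g\mathbf 1\{L_g\le C\}$ has variance at most $C/N=N^{-c/2}$. The discarded part has mean

$$P_1(L_1>C)=\bar\Phi\big((\log C-\nu^2/2)/\nu\big)\le\bar\Phi\Big(c\sqrt{(\log N)/8}\Big).$$

The triangle inequality now bounds $E_0|\bar L-1|$ as claimed. ∎

**Proof of Theorem 3.** Let $T_g\subseteq\{1,\dots,k\}$ be the pattern of affected blocks at site $g$. The patterns are independent and identically distributed. Fix a pattern $A$ of size $j$ and a position $i\in A$. Let $E_g$ be the event that block $i$ of site $g$ is rejected. There are finitely many pairs $(A,i)$, so it suffices to treat

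$$\pi=\frac1m\sum_g\mathbb P(E_g\mid T_g=A).$$

(a) Condition on $T_g=A$. The number $a$ of active sites satisfies $a/m^\sigma\to1$ in probability. Let $\Delta$ be the sum of $h(q_v(n))$ over blocks $v$ of inactive sites, evaluated at the last stage $n=mk$. For all $t$,

$$\Lambda_t\le ka\,h(\tau_t)+m\,h(\eta)+\Delta .$$

A block of an inactive site is rejected only if that site is, which has probability at most $\eta$. Hence $\mathbb E\Delta\le km\eta\,h(\alpha)/\alpha\to0$. Also $m\,h(\eta)\to0$. The final block level is therefore at least $(1-o_P(1))\beta/(km^\sigma)$.

Each affected block at site $g$ has $p$-value $m^{-r+o_P(1)}$. Since $r>\sigma$, this is below the final level with probability tending to one.

The product $x$ of the site's block $p$-values is $m^{-jr+o_P(1)}$. The site's $p$-value is

$$x\sum_{l=0}^{k-1}\frac{(\log(1/x))^l}{l!}.$$

Since $jr>1$, this is at most $\eta$ with probability tending to one. On that event the root's $p$-value is at most $m\eta$, which is below $\alpha$ for large $m$. Thus $\pi\to1$.

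(b) Choose a pattern $A'$ that omits $i$. Let $I=\{g:T_g=A'\}$ and $N=|I|$. Write $P_T$ for the law of the data given all the patterns, and $P_{T,g}$ for that law after site $g$ is changed to pattern $A$. Independence of the patterns gives

$$\pi=\frac1{\mathbb EN}\,\mathbb E\sum_{g\in I}P_{T,g}(E_g). \tag{2}$$

Under $P_T$, each $E_g$ with $g\in I$ is a false rejection. So $P_T(\bigcup_{g\in I}E_g)\le\alpha$. We apply Lemma 2 with $P_0=P_T$ in one of two ways.

- If $r<1/j$, take $A'=\varnothing$. Then $\mathbb EN\sim m$ and $\nu^2=j\mu^2=2jr\log m$. Here $W_g$ is the standardized sum of the statistics in positions $A$ at site $g$.
- If $1/j\le r<\sigma$, then $j\ge2$. Take $A'=A\setminus\{i\}$. Then $\mathbb EN=2^{-k}m^\sigma$ and $\nu^2=2r\log m$. Here $W_g$ is the statistic of block $i$ at site $g$.

In both cases $N$ is binomial with a diverging mean, so $N/\mathbb EN\to1$ in $L^1$. For large $m$, on $\{N\ge\mathbb EN/2\}$, Lemma 2 applies with a fixed $c>0$. It bounds the sum in (2) by $N(\alpha+o(1))$. Elsewhere that sum is at most $N$. Hence $\pi\le\alpha+o(1)$.

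(c) Use (2) with $A'=\varnothing$. Given the patterns, let $P_0$ give mean zero to block $i$ of every site in $I$, and mean $\mu$ to all other blocks. Let $P_g$ additionally raise the mean of block $i$ at site $g$ to $\mu$.

Every mean under $P_g$ is at least the corresponding mean under $P_{T,g}$. Coupling the two laws with the same noise, monotonicity gives $P_{T,g}(E_g)\le P_g(E_g)$. FWER control gives $P_0(\bigcup_{g\in I}E_g)\le\alpha$. Since $\mathbb EN\sim m$ and $\nu^2=2r\log m$ with $r<1$, Lemma 2 again yields $\pi\le\alpha+o(1)$. ∎
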